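\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CSR}{\mathsf{CSR}}
\newcommand{\ATL}{\mathsf{ATL}}
\newcommand{\CTL}{\mathsf{CTL}}
\newcommand{\AG}{\mathtt{AG}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\Cl}{\mathtt{Cl}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\obj}{\mathtt{obj}}
\newcommand{\GF}{\mathcal{G}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\U}{\mathbin{\mathsf{U}}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\PA}{\mathbf{A}}
\newcommand{\PE}{\mathbf{E}}
\newcommand{\can}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\mathit{#1}}

\title{Completeness and complexity of a logic\\ for long-term conditional strategic reasoning}
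\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parskip}{0.4em}
\maketitle

\begin{abstract}
\noindent
Goranko and Ju's logic $\CSR$ describes what a coalition can achieve in one step when another coalition acts to guarantee a goal of its own. Li and Ju axiomatized two fragments of its cooperating part, the ability fragment and the liability fragment. We study the long-term logic $\CSR^*$, which has all three operators of $\CSR$ and arbitrary linear-time goals. Its strategies are deterministic, with perfect information and perfect recall, and it contains both $\CSR$ and $\ATL^*$. For every fixed finite set of agents, we give a sound and weakly complete axiomatic system for $\CSR^*$, whose schemes have decidable side conditions, and we prove the finite model property. With at least two agents, validity is 3EXPTIME-complete, one exponential above $\ATL^*$. The extra exponential appears as soon as the two fragments meet: validity in either long-term fragment is 2EXPTIME-complete, while validity of implications between two ability formulas is 3EXPTIME-complete. The proofs rest on abstract game forms that record who answers whom, on witness trees, and on an induction rule over star-free sets of histories.
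\end{abstract}

\section{Introduction}

\subsection{Conditional strategic reasoning with long-term goals}

Coalition Logic \cite{Pau02} and the alternating-time logics $\ATL$ and $\ATL^*$ \cite{AHK02} ask whether a coalition can reach a goal whatever the other agents do. The other agents normally have goals too, and these goals limit what they will do. Goranko and Ju \cite{GJ19,GJ22} designed the logic $\CSR$ (called $\mathsf{ConStR}$ there) to reason about such limits. It has three operators:
\begin{itemize}
\item $O^c_{A,B}(\gamma;\delta)$: some way for $A$ to guarantee $\gamma$ lets $B$ guarantee $\delta$;
\item $O^\beta_{A,B}(\gamma;\delta)$: every way for $A$ to guarantee $\gamma$ lets $B$ guarantee $\delta$;
\item $O^\alpha_{A,B}(\gamma;\delta)$: $B$ has a single way to guarantee $\delta$ that works against all ways for $A$ to guarantee $\gamma$.
\end{itemize}
In $\CSR$, a ``way'' is one joint action and goals concern the next state. Goranko and Ju presented this as a first step, and proposed long-term goals as a further one. The logic $\CSR^*$ of this paper is the result of letting the ways be strategies and the goals be arbitrary formulas of linear temporal logic (LTL), in which the operators may be nested.

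\begin{example}
Alice runs a workshop. Every day she either services it or opens it, and at the same time Bob decides whether to come. Bob's goal is to come infinitely often, and never on a service day. He cannot guarantee this alone.
\begin{itemize}
\item Suppose Alice's goal is to service infinitely often. Then the $O^c$ statement holds, since she may alternate. The $O^\beta$ statement fails, since she may service daily.
\item Suppose her goal is to service infinitely often and to open infinitely often. Then the $O^\beta$ statement holds: knowing her strategy, Bob comes on the open days. The $O^\alpha$ statement fails, since her goal allows her to service on whichever day he first comes.
\item Suppose her goal is to service infinitely often, but never on two consecutive days. Then the $O^\alpha$ statement holds: Bob comes exactly on the days that follow a service day.
\end{itemize}
\end{example}

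\paragraph{Some related work}
Li and Ju \cite{LJ24} proved completeness for two one-step fragments: the \emph{ability fragment}, where $O^c$ occurs only positively, and the \emph{liability fragment}, where it occurs only negatively. They record the completeness of $\CSR$ itself as open. An implication between two ability formulas belongs, in general, to neither fragment.

Complete systems are known for $\ATL$ \cite{GvD06} and for $\CTL^*$ \cite{Rey01}. The closest temporal result is due to Enqvist and Goranko \cite{EG22}, who proved completeness and decidability for their logic of coalitional goal assignments. That logic has counterparts of $O^c$ for goals with one temporal operator, and its extension $\mathsf{TLCGA}^+$ allows conjunctions of such goals.

Satisfiability is 2EXPTIME-complete for $\ATL^*$ \cite{Sch08} and for one-goal Strategy Logic \cite{MMPV12,MMPV17}, and it is decidable for flat conjunctive-goal Strategy Logic \cite{ABM19}. The operators of $\CSR^*$ combine two goals and can be negated and nested, so these results do not apply. Full Strategy Logic contains $\CSR^*$, but its satisfiability problem is highly undecidable \cite{MMPV17,Psh26}.

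Related questions have been studied for a \emph{given} game. Obliging games \cite{CHL10} correspond to a case of $O^c$, and synthesis under environment assumptions \cite{ADPR25} corresponds to a case of $O^\alpha$. Here the subject is validity over all games.

\subsection{Our work}

We prove the following. The definitions are in Section~\ref{sec:prelim}.

\begin{theorem}[Main theorem]\label{thm:main}
Fix a nonempty finite set of agents, and interpret $\CSR^*$ over concurrent game models with deterministic perfect-recall strategies.
\begin{enumerate}[label=(\arabic*)]
\item A formula is valid if and only if it is derivable in the system of Definition~\ref{def:system}.
\item Every satisfiable formula has a finite model of at most triply exponential size, and validity is in 3EXPTIME.
\item Validity of ability formulas and validity of liability formulas are both 2EXPTIME-complete.
\item With at least two agents, validity is 3EXPTIME-hard, already for implications between two ability formulas.
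\end{enumerate}
\end{theorem}

So conditional reasoning about long-term goals can be axiomatized and decided. With two or more agents it is, by the time hierarchy theorem, strictly harder than unconditional reasoning, and neither fragment shows this on its own.

Section~\ref{sec:prelim} gives the preliminaries and Section~\ref{sec:strategy} outlines the proof. Section~\ref{sec:local} solves the one-step problem, and Section~\ref{sec:witness} reduces strategies to single steps. Section~\ref{sec:complete} proves (1), Section~\ref{sec:upper} proves (2), and Section~\ref{sec:fragments} proves (3) and (4). Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Concurrent game models}

Fix a nonempty finite set $\AG$ of agents and a countably infinite set of atoms. Subsets of $\AG$ are \emph{coalitions}.

\begin{definition}[Game forms and models]
A \emph{game form} $\GF$ over a set $S$ gives every agent a nonempty set of actions and maps every action profile to an outcome in $S$. For a joint action $x$ of a coalition, $\out(x)$ is the set of outcomes of the profiles extending $x$.

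A \emph{concurrent game model} $M$ has a nonempty set $\ST$ of states and, for every state $s$, a game form $\GF_s$ over $\ST$ and a set of atoms true at $s$. It is \emph{finite} if $\ST$ and all action sets are finite.
\end{definition}

A \emph{history} is a nonempty finite sequence of states, and a \emph{path} is an infinite one. We write $\GF_h$ for the game form at the last state of $h$. A \emph{strategy} $\sigma$ of a coalition assigns to every history $h$ a joint action of that coalition in $\GF_h$. Its \emph{plays} from $s$ are the paths $s_0s_1\dots$ with $s_0=s$ and $s_{l+1}\in\out(\sigma(s_0\dots s_l))$ for all $l$.

\subsection{The logic $\CSR^*$ and its two fragments}

\begin{definition}[The language]
State formulas $\phi$ and path formulas $\gamma$, also called \emph{goals}, are given by
\[
\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid O_{A,B}(\gamma;\gamma),
\qquad
\gamma::=\phi\mid\neg\gamma\mid\gamma\wedge\gamma\mid\X\gamma\mid\gamma\U\gamma,
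\]
where $O\in\{O^c,O^\beta,O^\alpha\}$ and $A,B$ are disjoint coalitions.
\end{definition}

Disjointness loses nothing, because in \cite{GJ22,LJ24} the agents of $A\cap B$ act for $A$. The other connectives and $\F,\G$ are defined as usual. We put $\bar O(\gamma;\delta)=\neg O(\gamma;\neg\delta)$. The letter $Q$ ranges over the six resulting operators, and $\bar Q$ is the partner of $Q$. We often omit the subscripts. Each operator has a quantifier prefix, shown below together with two coalitions $W$ and $V$ needed in Section~\ref{sec:local}.

\begin{center}
\begin{tabular}{llll@{\qquad\qquad}llll}
$Q$&prefix&$W$&$V$&$Q$&prefix&$W$&$V$\\\hline
$O^c$&$\exists A\,\exists B\,\forall$&$A\cup B$&$\emptyset$&$\bar O^c$&$\forall A\,\forall B\,\exists$&$\emptyset$&$\emptyset$\\
$O^\beta$&$\forall A\,\exists B\,\forall$&$B$&$A$&$\bar O^\beta$&$\exists A\,\forall B\,\exists$&$A$&$\emptyset$\\
$O^\alpha$&$\exists B\,\forall A\,\forall$&$B$&$\emptyset$&$\bar O^\alpha$&$\forall B\,\exists A\,\exists$&$A$&$B$
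\end{tabular}
\end{center}

\begin{definition}[Semantics]
Atoms, Boolean connectives and temporal operators have their usual meaning. A strategy \emph{guarantees} $\gamma$ from $s$ if all its plays from $s$ satisfy $\gamma$. We have $M,s\Vdash Q(\gamma;\delta)$ if the prefix of $Q$, followed by ``$\pi$ satisfies $\delta$'', is true under the following reading. The quantifier for $A$ ranges over the strategies $\sigma_A$ that guarantee $\gamma$ from $s$. The quantifier for $B$ ranges over all strategies $\sigma_B$. The last quantifier ranges over the plays $\pi$ of $\sigma_A\cup\sigma_B$ from $s$.
\end{definition}

Validity and satisfiability concern state formulas and all models. The operator of $\ATL^*$ is $\can A\gamma=O^c_{A,\emptyset}(\top;\gamma)$. The path quantifiers of $\CTL^*$, over the transition graph of the model, are $\PA=\can\emptyset$ and $\PE=\can\AG$.

\begin{definition}[The two fragments]
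An \emph{ability formula} is a state formula without $O^\alpha$ and $O^\beta$ in which every occurrence of $O^c$ lies under an even number of negations. A \emph{liability formula} is the negation of an ability formula.
\end{definition}

For next-time goals these are, up to equivalence, the fragments of \cite{LJ24}.

We call $Q$ \emph{existential} if its prefix contains $\exists A$, and \emph{universal} otherwise. The \emph{objective} $\obj(Q(\gamma;\delta))$ is $\gamma\wedge\delta$ if $Q$ is existential, and $\gamma\to\delta$ if $Q$ is universal. The objectives of $Q(\gamma;\delta)$ and $\bar Q(\gamma;\neg\delta)$ are complementary.

The prefixes can also be read in a game form $\GF$ over $S$. Let $P,Y\subseteq S$. A joint action $x$ is \emph{$P$-safe} if $\out(x)\subseteq P$. We write $\GF\models Q(P;Y)$ if the prefix followed by ``$t\in Y$'' is true, where the quantifiers range over the $P$-safe joint actions $x_A$, all joint actions $x_B$, and the outcomes $t\in\out(x_A\cup x_B)$. Thus $Q(\X\phi;\X\psi)$ holds at $s$ if and only if $\GF_s\models Q(\|\phi\|;\|\psi\|)$, where $\|\cdot\|$ denotes truth sets. This is the semantics of $\CSR$. The following properties are immediate.
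\begin{enumerate}[label=(L\arabic*)]
\item If $\GF\models Q(P;Y)$ and $P\cap Y\subseteq Y'$, then $\GF\models Q(P;Y')$.
\item $\GF\models\bar Q(P;Y)$ if and only if $\GF\not\models Q(P;S\setminus Y)$.
\item If $f\GF$ results from applying a map $f$ to the outcomes, then $f\GF\models Q(P;Y)$ if and only if $\GF\models Q(f^{-1}P;f^{-1}Y)$.
\end{enumerate}

\subsection{Words and automata}

Atoms and formulas $O(\gamma;\delta)$ are \emph{basic}. Every goal is an LTL formula whose variables are basic formulas. A \emph{valuation} is a set of basic formulas, and a \emph{word} is a sequence of valuations. Histories and paths of a model determine words. When we speak of LTL-validity or LTL-equivalence, basic formulas are treated as independent variables. For a finite set $\Delta$ of basic formulas, languages and automata over $2^\Delta$ ignore the formulas outside $\Delta$. For $\Lambda\subseteq\Delta$, we let $\hat\Lambda$ be the conjunction of the members of $\Lambda$ and the negations of the members of $\Delta\setminus\Lambda$.

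A deterministic automaton is \emph{counter-free} if there is $m$ such that $u^m$ and $u^{m+1}$ act in the same way on its states, for every finite word $u$. Products of counter-free automata are counter-free. A \emph{Streett condition} is a finite family of pairs $(R_j,F_j)$ of sets of states. It accepts a run unless, for some $j$, the run visits $R_j$ infinitely often and $F_j$ only finitely often.

\begin{fact}\label{fact:words}
\begin{enumerate}[label=(\arabic*)]
\item A language of finite words is star-free if and only if a counter-free automaton accepts it.
\item From a star-free language $K$ of nonempty words and a state formula $\theta$, one can compute a goal $K\theta$ that holds of an infinite word exactly when some prefix in $K$ is immediately followed by a letter satisfying $\theta$.
\item The infinite words satisfying a given goal are the language of a counter-free deterministic Streett automaton.
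\end{enumerate}
\end{fact}

Parts (1) and (2) follow from the classical equivalences between star-freeness, counter-freeness, first-order definability and LTL-definability; see \cite{DG08}. Part (3) is the automaton form of the normal form theorem for star-free $\omega$-languages \cite{Tho81,LPZ85}.

\section{Our proof strategy}\label{sec:strategy}

Li and Ju reduce the validity of a formula to the validity of formulas of smaller modal depth. A long-term goal may be unchanged after one step, so that induction is not available. We proceed in four steps.

First, we decide which finite lists of conditions $Q(P;Y)$ a single game form can satisfy, and we realize each such list with finitely many actions.

Second, we show that $Q(\gamma;\delta)$ holds exactly when there is a \emph{witness tree}. This is a tree that meets a one-step condition at each node and the objective on each branch.

Third, we build a tree model for a consistent formula. The first step supplies the game forms. The induction rule lets a pending goal promise never to return to the present situation along a losing loop, and these promises exclude bad branches.

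Fourth, we search for witness trees by a parity game, which gives finite models and the upper bound. For the lower bound, we use the goal of $A$ to select the strategies that link two equal addresses of exponential length.

\section{Abstract game forms and their realization}\label{sec:local}

Fix a finite set $S$ and a list of conditions $Q_i(P_i;Y_i)$ for $1\le i\le k$, where $P_i,Y_i\subseteq S$. Let $A_i,B_i,W_i,V_i$ be the coalitions belonging to $Q_i$. So $W_i$ consists of the existentially quantified agents, and their choice may depend on the actions of $V_i$.

If $A_i=\AG$, the condition is equivalent to $O^c_{\emptyset,\AG}(S;P_i\cap Y_i)$ when $Q_i$ is existential, and to $O^c_{\emptyset,\emptyset}(S;(S\setminus P_i)\cup Y_i)$ when $Q_i$ is universal. We always make this replacement first, and so assume $A_i\ne\AG$.

\begin{definition}[Patterns]
A \emph{pattern} $\tau$ on a coalition $C$ gives each member of $C$ a \emph{vote} in $\{0,\dots,k\}$, and specifies an acyclic relation $\prec$ on $C$. Its restriction to $E\subseteq C$ is written $\tau|_E$. The pattern \emph{activates} $i$ if $W_i\subseteq C$, all members of $W_i$ vote $i$, and $a\prec b$ for all $a\in V_i$ and $b\in W_i$.
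\end{definition}

Read $a\prec b$ as ``the action of $b$ answers that of $a$''. If $W_i=\emptyset$, every pattern activates $i$.

\begin{definition}[Abstract game forms]
An \emph{abstract game form} for the list assigns a nonempty set $Z(\tau)\subseteq S$ to every pattern $\tau$ on every coalition $C$, subject to the following conditions.
\begin{enumerate}[label=(Z\arabic*)]
\item $Z(\tau)\subseteq Z(\tau|_E)$ for all $E\subseteq C$. Equality holds if every $b\in C\setminus E$ votes $0$ and satisfies $b\prec a$ for no $a\in E$.
\item If $Q_i$ is existential, $C=A_i$, and all members of $C$ vote $i$, then $Z(\tau)\subseteq P_i$.
\item Suppose $C=A_i\cup B_i$, $\tau$ activates $i$, and $Z(\tau|_{A_i})\subseteq P_i$. If $Q_i$ is unbarred or $C=\AG$, then $Z(\tau)\subseteq Y_i$. Otherwise $Z(\tau)\cap Y_i\ne\emptyset$.
\end{enumerate}
\end{definition}

\begin{theorem}[Realization]\label{thm:local}
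The following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item some game form over $S$ satisfies the list;
\item the list has an abstract game form;
\item some game form over $S$ with at most $c(k+1)|S|$ actions per agent satisfies the list, where $c$ depends only on $\AG$.
\end{enumerate}
They can be decided in time polynomial in $k$ and $|S|$.
\end{theorem}

Votes and modular sums are used as in \cite{GvD06,LJ24}. The use of one bit for each cycle is adapted from the bounded-model construction of \cite{MMPV12}.

\begin{proof}
Clearly (c) implies (a).

\emph{(a) implies (b).} For each $i$, fix a Skolem function $g_i$ for the $i$th condition, from joint actions of $V_i$ to joint actions of $W_i$. For $O^\beta$ its values on unsafe arguments are arbitrary. If $Q_i$ is existential, every value of $g_i$ restricts to a $P_i$-safe action of $A_i$.

Say that a joint action $x$ of $C$ \emph{matches} a pattern $\tau$ on $C$ if:
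\begin{itemize}
\item $x|_{W_i}=g_i(x|_{V_i})$ whenever $\tau$ activates $i$ and $W_i\neq\emptyset$;
\item $x|_{A_i}$ is $P_i$-safe whenever $Q_i$ is existential, $A_i\subseteq C$, and all members of $A_i$ vote $i$.
\end{itemize}
Every pattern has a match. To see this, fix a profile $z$ and define $x$ by recursion along $\prec$. An agent in $W_i$ who votes $i$ takes her component of $g_i(x|_{V_i})$ if $\tau$ activates $i$, and her component of $g_i(z|_{V_i})$ if it does not. Every other agent follows $z$.

Let $Z(\tau)$ be the union of the sets $\out(x)$ over the matches $x$ of $\tau$. A match of $\tau$ restricts to a match of $\tau|_E$, which gives the inclusion in (Z1). Under the additional hypothesis of (Z1), the two patterns impose the same constraints. Then every extension to $C$ of a match of $\tau|_E$ matches $\tau$, which gives equality. Condition (Z2) holds by the second clause.

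Under the hypotheses of (Z3), let $x$ match $\tau$. Then $\out(x|_{A_i})\subseteq Z(\tau|_{A_i})\subseteq P_i$, and $x$ obeys $g_i$. Hence $\out(x)$ is contained in $Y_i$ if $Q_i$ is unbarred, and meets $Y_i$ if $Q_i$ is barred. When $C=\AG$ the set $\out(x)$ is a singleton, so these conclusions coincide. This proves (Z3).

\emph{(b) implies (c).} Order $\AG$ linearly. Consider the simple directed cycles $\kappa$ of length at least two in the complete directed graph on $\AG$. An action of agent $a$ consists of a vote, a bit $r_a(\kappa)$ for each cycle, and a number modulo $|S|$. Given a joint action $x$, put $a\prec b$ for distinct $a,b$ in its domain if, for each cycle $\kappa$ containing the edge $(a,b)$,
\[
r_b(\kappa)\ne r_a(\kappa)\quad\Longleftrightarrow\quad b\text{ is the least agent on }\kappa.
\]
This relation is acyclic, because around a simple $\prec$-cycle $\kappa$ the bit for $\kappa$ would change exactly once. So $x$ has a pattern $\tau(x)$, and taking patterns commutes with restriction. A cycle has at most one edge into a given agent. Therefore an agent $b$ outside the domain of $x$ can \emph{answer} $x$: she can choose her bits so that $a\prec b$ for every $a$ in the domain.

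For each pattern $\tau$ on $\AG$, fix a map from the numbers modulo $|S|$ onto $Z(\tau)$. The outcome of a profile with pattern $\tau$ is the image of the sum of its numbers. By (Z1), $\out(x)\subseteq Z(\tau(x))$ for every joint action $x$.

Equality holds if $x$ is not a full profile. Indeed, let all outsiders vote $0$ and answer $x$. By acyclicity, no outsider precedes an agent in the domain of $x$. By (Z1), the resulting pattern on $\AG$ has the value $Z(\tau(x))$. One outsider can select any member of this set by her number.

To verify the $i$th condition, let the members of $W_i$ vote $i$ and answer the action of $V_i$. If $Q_i$ is existential, the action of $A_i$ is $P_i$-safe by (Z2). Let $x$ be any resulting joint action of $A_i\cup B_i$ whose restriction to $A_i$ is $P_i$-safe. Then $\tau(x)$ activates $i$. Since $A_i\ne\AG$, we have $Z(\tau(x)|_{A_i})=\out(x|_{A_i})\subseteq P_i$. Now (Z3) gives the required relation between $\out(x)$ and $Y_i$.

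\emph{The algorithm.} There are at most $(k+2)^{|\AG|}2^{|\AG|^2}$ patterns. Start with $Z(\tau)=S$ for all $\tau$. As long as an inclusion demanded by (Z1)--(Z3) fails, delete the offending elements from its left side. Equalities count as two inclusions. The hypothesis of (Z3) passes to smaller sets, so every abstract game form stays pointwise below $Z$. If the final $Z$ has an empty value or violates the last clause of (Z3), so does every assignment below it. Otherwise $Z$ is an abstract game form.
\end{proof}

\begin{example}
Consider the list $\bar O^c_{\emptyset,\AG}(S;Y_1)$, $\bar O^c_{\emptyset,\AG}(Y_1;Y_2)$, $\bar O^c_{\emptyset,\emptyset}(Y_2;\emptyset)$. The first condition and (Z1) shrink every value to $Y_1$. The second condition then shrinks every value to $Y_1\cap Y_2$. Now the third violates (Z3). Such chains of deletions correspond to the well-arranged sequences of \cite{LJ24}.
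\end{example}

\section{Witness trees}\label{sec:witness}

Fix a model, a state $s$, and a formula $e=Q_{A,B}(\gamma;\delta)$. For a history $h$, let $P_\gamma(h)$ be the set of states from which $A$ has a strategy such that $h\pi$ satisfies $\gamma$ for each of its plays $\pi$.

A \emph{tree at $s$} is a nonempty set $T$ of histories starting with $s$ that is closed under nonempty prefixes. We put $T(h)=\{t\mid ht\in T\}$, which may be empty. A \emph{branch} is an infinite path all of whose nonempty finite prefixes lie in $T$.

\begin{definition}[Witness trees]
A tree $T$ at $s$ is a \emph{witness tree} for $e$ if $\GF_h\models Q(P_\gamma(h);T(h))$ for every $h\in T$, and every branch of $T$ satisfies $\obj(e)$.
\end{definition}

\begin{theorem}[Reduction to single steps]\label{thm:witness}
The formula $e$ holds at $s$ if and only if it has a witness tree at $s$.
\end{theorem}

\begin{proof}
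Call an action of $A$ at $h$ \emph{safe} if it is $P_\gamma(h)$-safe. We start with two observations.
\begin{enumerate}[label=(\roman*)]
\item If $\sigma_A$ guarantees $\gamma$ from $s$ and $h$ is a prefix of one of its plays, then $\sigma_A(h)$ is safe. Indeed, $A$ can continue with $\sigma_A$.
\item Suppose all branches of a tree $T$ at $s$ satisfy $\gamma$. Then any choice of safe actions on $T$ extends to a strategy that guarantees $\gamma$. Indeed, if a play first leaves $T$ at $ht$, then $t\in P_\gamma(h)$, and $A$ switches to a strategy showing this.
\end{enumerate}

Suppose $T$ is a witness tree. At each $h\in T$, let the existentially quantified coalitions take the actions supplied by $\GF_h\models Q(P_\gamma(h);T(h))$, in response to the actions at $h$ of the strategies quantified before them. If $Q$ is existential, the actions chosen for $A$ are safe and all branches satisfy $\gamma$. We then use (ii) to complete $\sigma_A$ to a strategy guaranteeing $\gamma$. All remaining existential choices are arbitrary. If $Q$ is universal, (i) shows that the given $\sigma_A$ is safe along its plays.

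In both cases, let $h\in T$ be a prefix of a play of $\sigma_A\cup\sigma_B$. The outcome set of their joint action at $h$ is contained in $T(h)$ if $Q$ is unbarred, and meets $T(h)$ if $Q$ is barred. So every play, respectively some play, of $\sigma_A\cup\sigma_B$ is a branch of $T$. Such a play satisfies $\gamma$ and $\obj(e)$, and hence $\delta$. Thus $e$ holds at $s$.

For the converse, consider the following game, started at the history $s$. At $h$, Eve chooses $Y\subseteq\ST$ with $\GF_h\models Q(P_\gamma(h);Y)$. Adam chooses $t\in Y$, and the game goes on from $ht$. A player who cannot move loses. Eve wins an infinite play if its path satisfies $\obj(e)$. This condition is Borel, and Borel games on arbitrary sets of moves are determined \cite{Mar85}.

A winning strategy of Eve yields a witness tree for $e$. Suppose Adam has a winning strategy. Build a tree $T$ recursively, attaching to each $h\in T$ a position that follows his strategy and extends the position attached to its parent. Let $T(h)$ consist of his answers to all legal moves of Eve at that position. Then $\ST\setminus T(h)$ is not a legal move. By (L2), $\GF_h\models\bar Q(P_\gamma(h);T(h))$. Every branch violates $\obj(e)$. So $T$ is a witness tree for $\bar Q(\gamma;\neg\delta)$, and by the first part $e$ is false at $s$.
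\end{proof}

\section{Completeness of $\CSR^*$}\label{sec:complete}

\begin{definition}[An axiomatic system for $\CSR^*$]\label{def:system}
Below, $\theta$ is a state formula and $Q=Q_{A,B}$ is any of the six operators.

\noindent Axioms: propositional tautologies, and
\begin{enumerate}[label=(A\arabic*)]
\item $\theta\to(Q(\gamma;\delta)\to Q(\gamma';\delta'))$, where $\theta\to((\gamma\leftrightarrow\gamma')\wedge(\delta\to\delta'))$ is LTL-valid;
\item $Q(\X\gamma;\X\delta)\leftrightarrow Q(\X\can A\gamma;\X Q(\gamma;\delta))$;
\item $\can A\top$;
\item $\can A\gamma\to\neg Q(\gamma;\bot)$.
\end{enumerate}
Inference rules: modus ponens, and
\[
\text{(Loc)}\quad\frac{\bigvee_{\Lambda\in S}\hat\Lambda}{\neg\bigwedge_iQ_i(\X\phi_i;\X\psi_i)}
\qquad\qquad
\text{(Ind)}\quad\frac{\theta\to Q(\gamma;\delta\vee K\theta)}{\theta\to Q(\gamma;\delta)}.
\]
In (Loc), the formulas $\phi_i,\psi_i$ are Boolean combinations of members of a finite set $\Delta$ of basic formulas, and $S\subseteq2^\Delta$. Write $[\phi]$ for the set of members of $S$ satisfying $\phi$. The side condition is that the list $Q_i([\phi_i];[\psi_i])$ over $S$ has no abstract game form.

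In (Ind), $K$ is a star-free language of nonempty words. The side conditions are, for all $u\in K$ and all infinite words $w$:
\begin{enumerate}[label=(\alph*)]
\item $uw$ satisfies $\gamma$ if and only if $w$ does;
\item if $w$ satisfies $\delta$, so does $uw$;
\item every word in $K^\omega$ satisfies $\obj(Q(\gamma;\delta))$.
\end{enumerate}
\end{definition}

The side condition of (Loc) is decidable by Theorem~\ref{thm:local}. The others are inclusions between $\omega$-regular languages, so they are decidable too. By (A1), $\vdash\bar Q(\gamma;\neg\delta)\leftrightarrow\neg Q(\gamma;\delta)$.

\begin{example}
Let $K$ consist of the one-letter words satisfying $\phi$. With (A1), the rule (Ind) leads from $\theta\to\phi\wedge\can A\X\theta$ to $\theta\to\can A\G\phi$, which is the invariance rule of $\ATL$. If $K$ consists of all words whose last letter satisfies $\phi$, it leads from $\theta\to\can A\F(\phi\wedge\X\theta)$ to $\theta\to\can A\G\F\phi$.
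\end{example}

\begin{theorem}[Soundness of $\CSR^*$]
Every derivable formula is valid.
\end{theorem}

\begin{proof}
Axioms (A1), (A3) and (A4) follow directly from the semantics. Rule (Loc) preserves validity by (L3) and Theorem~\ref{thm:local}: map each state to its valuation on $\Delta$.

For (A2), note that $P_{\X\gamma}(s)=\|\can A\gamma\|$ and $P_{\X\gamma}(sh)=P_\gamma(h)$. So $T$ is a witness tree at $s$ for the left side exactly when $\GF_s\models Q(\|\can A\gamma\|;T(s))$ and all immediate subtrees of $T$ are witness trees for $Q(\gamma;\delta)$. Now apply Theorem~\ref{thm:witness} and (L1).

For (Ind), assume that the premise is valid. In a given model, fix a witness tree $T_t$ for $Q(\gamma;\delta\vee K\theta)$ at every state $t$ satisfying $\theta$. Let $s$ satisfy $\theta$. Scan a history or path from $s$, and make a \emph{cut} before a state whenever that state satisfies $\theta$ and the piece since the last cut, or since the start, lies in $K$.

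Define a tree $T$ at $s$ recursively by $T(h)=T_t(h')$, where $h'$ is the last piece of $h$ and $t$ is the first state of $h'$. By induction, $h'\in T_t$ for every $h\in T$. By (a), $P_\gamma(h)=P_\gamma(h')$, so $T$ meets the one-step conditions. A branch with infinitely many cuts satisfies $\obj(Q(\gamma;\delta))$ by (c). On any other branch, the last piece is a branch of some $T_t$ that violates $K\theta$. That piece satisfies $\obj(Q(\gamma;\delta))$, and by (a) and (b) so does the whole branch. Thus $T$ is a witness tree for $Q(\gamma;\delta)$.
\end{proof}

\subsection{Labels and a truth lemma}\label{sec:labels}

Fix a state formula $\phi_0$. The \emph{depth} of a formula is the nesting depth of its strategic operators.

The \emph{residual} $\gamma^\Gamma$ of a goal by a valuation $\Gamma$ is defined as follows. A basic formula becomes $\top$ or $\bot$ according to $\Gamma$. Residuals commute with Boolean connectives, and
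\[
(\X\gamma)^\Gamma=\gamma,\qquad(\gamma\U\delta)^\Gamma=\delta^\Gamma\vee(\gamma^\Gamma\wedge(\gamma\U\delta)).
\]
So $w$ satisfies $\gamma^\Gamma$ exactly when $\Gamma w$ satisfies $\gamma$. Iterated residuals of the goals in $\phi_0$ are Boolean combinations of subformulas of $\phi_0$. Hence they fall into at most $2^{2^{|\phi_0|}}$ classes under LTL-equivalence. We choose a representative of least depth in each class, letting $\top$ represent its own, and always replace a residual by its representative. Taking residuals does not increase depth.

Let $\Cl$ be the least set that contains the basic subformulas of $\phi_0$ and all formulas $\can A\top$, and that contains with $O_{A,B}(\gamma;\delta)$ all formulas $O_{A,B}(\gamma^\Gamma;\delta^\Gamma)$ and $\can A\gamma^\Gamma$. Its size is at most doubly exponential in $|\phi_0|$.

\begin{definition}[Labels, obligations and certificates]
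A \emph{label} is a subset of $\Cl$ containing all formulas $\can A\top$. Each $O(\gamma;\delta)\in\Cl$ gives two \emph{obligations}, $O(\gamma;\delta)$ and $\bar O(\gamma;\neg\delta)$. A label \emph{claims} the first if it contains $O(\gamma;\delta)$, and the second otherwise. The residual $e^\Gamma$ of either obligation $e$ results from replacing $\gamma,\delta$ by $\gamma^\Gamma,\delta^\Gamma$.

A \emph{labelled model} is a model with a label $\Gamma_s$ for each state $s$ that is correct about the atoms in $\Cl$. We write $\gamma^h$ for the iterated residual by the labels along $h$. A \emph{certificate} at $s$ for an obligation $e=Q_{A,B}(\gamma;\delta)$ is a tree $T$ at $s$ such that
\[
\GF_h\models Q(\{t\mid\can A\gamma^h\in\Gamma_t\};T(h))\quad\text{for all }h\in T,
\]
and the sequence of labels along each branch satisfies $\obj(e)$.
\end{definition}

\begin{lemma}[Truth lemma]\label{lem:truth}
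Suppose that in a labelled model every obligation claimed at a state has a certificate there. Then each $\Gamma_s$ is the set of members of $\Cl$ true at $s$.
\end{lemma}

\begin{proof}
We use induction on depth, treating first, within each depth, the formulas whose first goal is $\top$. Consider $O_{A,B}(\gamma;\delta)\in\Cl$. The labels are correct about the basic formulas in $\gamma$ and $\delta$. They are also correct about every $\can A\gamma^h$: if $\gamma=\top$ this formula is $\can A\top$, and otherwise it has been treated earlier.

So the first set in the definition of a certificate is $P_\gamma(h)$, and a certificate for either of the two obligations is a witness tree. By Theorem~\ref{thm:witness}, the claimed obligation is true.
\end{proof}

\subsection{Two consistency lemmas}

A formula is \emph{consistent} if its negation is not derivable.

\begin{lemma}[One step]\label{lem:step}
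Let $\bigwedge_iQ_i(\X\phi_i;\X\psi_i)$ be consistent, where $\phi_i,\psi_i$ are Boolean combinations of members of a finite set $\Delta$ of basic formulas. Let $S$ be the set of $\Lambda\subseteq\Delta$ with $\hat\Lambda$ consistent. Then some finite game form over $S$ satisfies all $Q_i([\phi_i];[\psi_i])$.
\end{lemma}

\begin{proof}
The premise of (Loc) is derivable and its conclusion is not. So the list has an abstract game form, and Theorem~\ref{thm:local} applies.
\end{proof}

\begin{lemma}[Last visit]\label{lem:last}
Let $K$ be a star-free language of nonempty words. Suppose that for all $u\in K$ and all infinite $w$, the words $uw$ and $w$ agree on $\gamma$, and $w$ satisfies $\delta$ whenever $uw$ does. Suppose that no word in $K^\omega$ satisfies $\obj(Q(\gamma;\delta))$. If $\theta\wedge Q(\gamma;\delta)$ is consistent, then so is $\theta\wedge Q(\gamma;\delta\wedge\neg K\theta)$.
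\end{lemma}

\begin{proof}
Otherwise $\vdash\theta\to\bar Q(\gamma;\neg\delta\vee K\theta)$. The hypotheses are the side conditions of (Ind) for $\bar Q(\gamma;\neg\delta)$. So $\vdash\theta\to\neg Q(\gamma;\delta)$, a contradiction.
\end{proof}

\paragraph{Remarks}
Strengthening a pending formula by its negated context is Kozen's technique \cite{Koz83}. Kaivola \cite{Kai98} used deterministic automata in a related completeness proof for path quantifiers. Counter-free automata keep our strengthened goals inside LTL.

\subsection{Completeness by a tree construction}

\begin{theorem}[Completeness of $\CSR^*$]\label{thm:complete}
Every valid formula is derivable.
\end{theorem}

\begin{proof}
Let $\phi_0$ be consistent. We construct a labelled model for it.

\emph{Automata.} For an obligation $e$, let $\mathcal D_e$ be the product of two automata over $2^{\Cl}$. The first is a counter-free deterministic Streett automaton for $\obj(e)$. The second has the obligations as states, starts at $e$, and moves by taking residuals. It is counter-free as well, by Fact~\ref{fact:words}(3) applied to the goals. So each reachable state $q$ of $\mathcal D_e$ carries an obligation, and the words accepted from $q$ are those satisfying the objective of that obligation.

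For states $q,r$ and a set $F$ of states, let $K(q,F,r)$ consist of the nonempty words leading from $q$ to $r$ without taking a transition into $F$. Redirecting the transitions into $F$ to a sink preserves counter-freeness. So this language is star-free.

\emph{Nodes.} Each node of our tree carries the following data.
\begin{itemize}
\item A label $\Gamma$.
\item A finite set of \emph{tasks}. A task $k$ is created for an obligation $e$ and runs $\mathcal D_e$ from its initial state. Its current state $q_k$ carries an obligation $Q_k(\gamma_k;\delta_k)$, with first coalition $A_k$.
\item A \emph{queue} that lists all \emph{items} $(k,j)$, where $k$ is a task and $(R_j,F_j)$ is a Streett pair of its automaton. For an item $i=(k,j)$, let $F(i)$ be the union of the sets $F_{j'}$ over the items $(k,j')$ of the same task at or ahead of $i$.
\item A finite set of \emph{promises} $(i,r,\theta)$. Here $i=(k,j)$ is an item, $r$ is a state of the automaton of $k$, and $\theta$ is a state formula. We say that the promise belongs to $i$ and to $k$.
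\end{itemize}
The \emph{formula of the node} is
\[
\chi=\hat\Gamma\wedge\bigwedge_kQ_k\Big(\gamma_k;\ \delta_k\wedge\bigwedge_{(i,r,\theta)\text{ belonging to }k}\neg K(q_k,F(i),r)\theta\Big).
\]
We maintain two invariants: $\chi$ is consistent, and $\Gamma$ claims the current obligation of every task. Note that $\hat\Gamma$ provably implies each obligation that $\Gamma$ claims.

For the root, take $\Gamma\subseteq\Cl$ satisfying $\phi_0$ with $\hat\Gamma$ consistent. It is a label by (A3). Create a task for each claimed obligation, order the items arbitrarily, and make no promises.

\emph{Children.} Consider a node. Let $q'_k$ be the successor of $q_k$ under $\Gamma$, and let $Q_k(\gamma'_k;\delta'_k)$ be its obligation. Let $\varepsilon_k$ be the conjunction of $\delta'_k$ with the following formulas, for each promise $(i,r,\theta)$ of $k$ such that $q'_k\notin F(i)$:
\[
\neg K(q'_k,F(i),r)\theta,\qquad\text{and also }\neg\theta\text{ if }q'_k=r.
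\]
Given $\hat\Gamma$, the goal $\gamma_k$ is LTL-equivalent to $\X\gamma'_k$, and the second goal of $k$ in $\chi$ implies $\X\varepsilon_k$. By (A1) and (A2),
\[
\vdash\chi\to\bigwedge_kQ_k\big(\X\can{A_k}\gamma'_k;\ \X Q_k(\gamma'_k;\varepsilon_k)\big).
\]
Apply Lemma~\ref{lem:step} to the right side, with a suitable $\Delta\supseteq\Cl$. We create one child for each $\Lambda\in S$, and give the node the resulting game form with these children as outcomes. The child for $\Lambda$ is defined in four steps.
\begin{enumerate}[label=(\arabic*)]
\item Its label is $\Lambda\cap\Cl$. A task $k$ \emph{survives} if $\Lambda$ satisfies both $\can{A_k}\gamma'_k$ and $Q_k(\gamma'_k;\varepsilon_k)$. Surviving tasks move to $q'_k$.
\item An item $(k,j)$ is \emph{discharged} if $k$ does not survive or $q'_k\in F_j$. It is \emph{alerted} if it is not discharged and $q'_k\in R_j$. Let $i^*$ be the first item in the queue that is discharged or alerted, if there is one. Delete the promises of all items behind $i^*$. If $i^*$ is discharged, delete its promises too.
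\item Remove the tasks that did not survive, with their items. Move the other discharged items to the back of the queue. Create a new task for each obligation claimed by the new label, and append its items. Let $\chi^-$ be the formula of the child at this point.
\item If $i^*=(k,j)$ is alerted, add the promise $(i^*,q'_k,\chi^-)$.
\end{enumerate}

\emph{The invariants.} The second invariant holds because $\hat\Lambda$ is consistent and $\varepsilon_k$ implies $\delta'_k$.

Let $(i,r,\theta)$ be a promise of a task $k$ that remains after step (2). No item at or ahead of $i$ was discharged. So $k$ survives, $F(i)$ is unchanged, and $q'_k\notin F(i)$. By (A1), it follows that
\begin{equation}\label{eq:a}
\vdash\hat\Lambda\to\chi^-.
\end{equation}
If moreover $q'_k=r$, then $\neg\theta$ is a conjunct of $\varepsilon_k$. Then $\hat\Lambda\wedge\theta$ provably implies both $Q_k(\gamma'_k;\bot)$ and $\can{A_k}\gamma'_k$. By (A4),
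\begin{equation}\label{eq:b}
\vdash\hat\Lambda\to\neg\theta\quad\text{for each remaining promise $(i,r,\theta)$ whose task is now in state $r$.}
\end{equation}

By \eqref{eq:a}, $\chi^-$ is consistent. Suppose step (4) adds a promise for $i^*=(k,j)$. Put $q=q'_k$ and $K=K(q,F(i^*),q)$. We apply Lemma~\ref{lem:last} with $\theta=\chi^-$ to the conjunct of $\chi^-$ for the task $k$. Its hypotheses hold for the following reasons.
\begin{itemize}
\item Each $u\in K$ leads from $q$ to $q$. So $uw$ and $w$ agree on $\gamma'_k$ and on $\delta'_k$.
\item Each remaining promise $(i,r,\theta')$ of $k$ has $i$ at or ahead of $i^*$. So $F(i)\subseteq F(i^*)$, and $uK(q,F(i),r)\subseteq K(q,F(i),r)$. Hence $w$ satisfies $\neg K(q,F(i),r)\theta'$ whenever $uw$ does.
\item The run from $q$ on a word in $K^\omega$ visits $R_j$ infinitely often and never visits $F_j$. So the word violates the objective of $Q_k(\gamma'_k;\delta'_k)$, and still does so when $\delta'_k$ is strengthened.
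\end{itemize}
Thus the formula of the child is consistent.

\emph{No task fails on a branch.} Suppose a task survives forever along a branch and its run is rejected. Then one of its items is alerted infinitely often and, from some point on, never discharged. Items enter the queue only at the back. So eventually the part of the queue up to this item is constant, and none of its items is discharged.

Let $i$ be the first item of this part that is alerted infinitely often. Go far enough along the branch that no item ahead of $i$ is alerted any more. From there on, no promise of an item at or ahead of $i$ is deleted. Whenever $i$ is alerted, we have $i^*=i$, and all promises of items behind $i$ are deleted.

Among the infinitely many nodes where this happens, choose $\nu_1$ and a later $\nu_2$ that have the same label, and in which the tasks of the items at or ahead of $i$ have the same states. Let $\chi^-_1$ and $\chi^-_2$ be their formulas after step (3). We claim
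\[
\vdash\chi^-_2\to\chi^-_1.
\]
The labels agree. A conjunct of $\chi^-_1$ for a task without promises is an obligation claimed by this label. A task with promises in $\chi^-_1$ has the same state at $\nu_2$, and has kept these promises with the same sets $F(\cdot)$. So its conjunct in $\chi^-_1$ follows by (A1) from its conjunct in $\chi^-_2$. This proves the claim.

Let $\Lambda$ be the valuation that produced $\nu_2$. By \eqref{eq:a} and the claim, $\vdash\hat\Lambda\to\chi^-_1$. But the promise $(i,r,\chi^-_1)$ added at $\nu_1$ remains at $\nu_2$, where its task is again in state $r$. By \eqref{eq:b}, $\vdash\hat\Lambda\to\neg\chi^-_1$. This contradicts the consistency of $\hat\Lambda$.

\emph{The model.} Take the nodes as states, with the atoms of their labels. Let $e$ be claimed at a node, and let $k$ be the task created for $e$ there. The descending histories along which $k$ survives form a tree. This tree meets the one-step conditions of a certificate by the choice of game forms, (L1) and (L3). Along each branch, $k$ runs $\mathcal D_e$ on the labels, and we have just shown that the run is accepted. So the tree is a certificate. By Lemma~\ref{lem:truth}, $\phi_0$ holds at the root.
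\end{proof}

\section{Finite models and decidability of $\CSR^*$}\label{sec:upper}

We keep the notation of Section~\ref{sec:labels}. The game below, and the way of solving it without listing its moves, follow the approach to coalgebraic fixpoint logics in \cite{HS19}.

\begin{definition}[The satisfiability game]
A \emph{tile} is a pair $(\Gamma,H)$ of a label and a set of obligations. A tile $(\Gamma',H')$ \emph{may follow} $\Gamma$ if, for each $e\in H'$, the label $\Gamma$ claims $e$ and the label $\Gamma'$ claims $e^\Gamma$. A set $S$ of tiles that may follow $\Gamma$ \emph{supports} $\Gamma$ if some game form over $S$ satisfies
\[
Q\big(\{(\Gamma',H')\in S\mid\can A\gamma^\Gamma\in\Gamma'\};\ \{(\Gamma',H')\in S\mid e\in H'\}\big)
\]
for all obligations $e=Q_{A,B}(\gamma;\delta)$ claimed by $\Gamma$.

Builder starts by choosing a tile $(\Gamma_0,\emptyset)$ with $\Gamma_0$ satisfying $\phi_0$. In each round she chooses a set supporting the current label, and loses if there is none. Spoiler then chooses the next tile from that set.

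A \emph{trace} in a play $(\Gamma_l,H_l)_{l\ge0}$ is a sequence $(e_l)_{l\ge j}$ with $e_l\in H_{l+1}$ and $e_{l+1}=e_l^{\Gamma_l}$ for all $l\ge j$. It is \emph{bad} if $\Gamma_j\Gamma_{j+1}\dots$ violates $\obj(e_j)$. Builder wins the infinite plays without bad traces.
\end{definition}

Every tail of a bad trace is bad. Adding tiles that may follow $\Gamma$ to a set supporting $\Gamma$ preserves support.

\begin{theorem}[Finite models and upper bound]\label{thm:upper}
Every satisfiable formula has a finite model of at most triply exponential size. Satisfiability is in 3EXPTIME.
\end{theorem}

\begin{proof}
\emph{If $\phi_0$ is satisfiable, Builder wins.} She follows a state $s$ of a model, starting at one that satisfies $\phi_0$. The current label is the set $\Gamma_s$ of members of $\Cl$ true at $s$. For each claimed obligation $e$ she holds a witness tree $T_e$ at $s$. These trees carry distinct natural numbers.

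Map each state $t$ to the tile $f(t)=(\Gamma_t,\{e\mid t\in T_e(s)\})$. If $t\in T_e(s)$, the subtree of $T_e$ at $t$ is a witness tree for $e^{\Gamma_s}$. So $f(t)$ may follow $\Gamma_s$. By (L3), the range of $f$ supports $\Gamma_s$, and Builder plays it.

She then moves to a state $t$ such that $f(t)$ is Spoiler's choice. The subtrees at $t$ inherit the numbers of their trees. Each obligation claimed at $t$ receives the inherited tree for it with the least number. If there is none, it receives a new witness tree with an unused number.

Along a trace the numbers never increase, so they are eventually constant. From then on, the states form a branch of one witness tree. Hence a tail of the trace is not bad, and neither is the trace.

\emph{A parity game.} A nondeterministic B\"uchi automaton detects bad traces. It guesses $j$ and $e_j$, tracks the obligations $e_l$, and runs an automaton for $\neg\obj(e_j)$. This goal is a Boolean combination of subformulas of $\phi_0$, so the usual tableau automaton for it has $2^{O(|\phi_0|)}$ states. In total we need a doubly exponential number $m$ of states.

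By \cite{Pit07}, the complement is accepted by a deterministic parity automaton with $2^{O(m\log m)}$ states and $O(m)$ priorities. The product with this automaton is a finite parity game. Builder's positions are pairs of a tile and an automaton state, and their number $N$ is at most triply exponential.

\emph{If Builder wins, $\phi_0$ has a small model.} She has a positional winning strategy in the parity game \cite{EJ91}. Take as states her positions reachable under it. At each of them, Theorem~\ref{thm:local}(c) gives a finite game form over the set she plays. Replace each outcome by the position to which it leads.

Let $e$ be claimed at $s_0$. Consider the histories $s_0\dots s_l$ that follow her strategy and in which, for each $j<l$, the residual of $e$ by the labels of $s_0\dots s_{j-1}$ belongs to the second component of the tile of $s_{j+1}$. They form a tree. It meets the one-step conditions of a certificate by the definition of support. Each branch carries a trace of a play won by Builder, so its labels satisfy $\obj(e)$. By Lemma~\ref{lem:truth}, $\phi_0$ holds at the initial position. The numbers of states and actions are at most triply exponential.

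\emph{Solving the game.} For a set $Y$ of Builder's positions, let $\mathrm{Pre}(Y)$ be the set of her positions from which she can force the next one into $Y$. To test a position, take all tiles that may follow its label and lead into $Y$, and ask whether this set supports the label. By Theorem~\ref{thm:local}, this takes time polynomial in $N$.

The winning region of a parity game is the nested fixpoint of $\bigcup_j(\Omega_j\cap\mathrm{Pre}(Y_j))$, where $\Omega_j$ is the set of positions of priority $j$, with greatest fixpoints for even and least fixpoints for odd priorities \cite{EJ91,Wal02}. Plain iteration needs $(N+2)^{O(m)}$ evaluations of $\mathrm{Pre}$. This is triply exponential.
\end{proof}

\section{The two fragments and their interaction}\label{sec:fragments}

\subsection{Each fragment alone}

We use that $\CTL^*$ has the finite model property and a 2EXPTIME-complete satisfiability problem \cite{VS85,EJ99}. The second translation below adapts Schewe's explicit models \cite{Sch08}.

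\begin{theorem}[Complexity of the two fragments]\label{thm:fragments}
Validity of ability formulas and validity of liability formulas are 2EXPTIME-complete.
\end{theorem}

\begin{proof}
It suffices to treat the validity and the satisfiability of an ability formula $\phi$. A $\CTL^*$ formula in negation normal form is an ability formula, which gives both lower bounds. For the upper bounds we give polynomial reductions to $\CTL^*$. All inductions below use that $O^c$ is monotone in both goals and occurs only positively.

\emph{Validity.} Obtain $\phi^\flat$ by replacing, from the inside out, each $O^c_{A,B}(\gamma;\delta)$ by
\[
\PE(\gamma\wedge\delta)\ \text{ if }A=\AG,\qquad
\PA\gamma\wedge\PE\delta\ \text{ if }A\ne\AG=A\cup B,\qquad
\PA(\gamma\wedge\delta)\ \text{ otherwise.}
\]
Each replacement implies the formula it replaces. So if $\phi^\flat$ is valid, then $\phi$ is valid.

Conversely, take a finite Kripke structure refuting $\phi^\flat$. At a state with $r$ successors, let the actions be the numbers modulo $r$, and let their sum select the successor. In this model, no coalition other than $\AG$ can exclude a path of the structure. So every replacement is an equivalence, and $\phi$ is refuted.

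\emph{Satisfiability.} Let $e_1,\dots,e_k$ be the subformulas of $\phi$ that start with $O^c$. Take new atoms $v_{a,i}$ for $a\in\AG$ and $0\le i\le k$. For a vote profile $x\colon\AG\to\{0,\dots,k\}$, let $\hat x$ say that exactly the new atoms $v_{a,x(a)}$ hold. Put
\[
\nm{follow}(C,i)=\bigwedge_{a\in C}\X(v_{a,i}\wedge\X\G v_{a,0}).
\]
Obtain $\phi^\sharp$ by recursively replacing each $e_i=O^c_{A,B}(\gamma;\delta)$ by
\[
e_i^\sharp=\PA(\nm{follow}(A,i)\to\gamma^\sharp)\wedge\PA(\nm{follow}(A\cup B,i)\to\delta^\sharp).
\]
The formula $\phi^\sharp\wedge\PA\G\bigwedge_x\PE\X\hat x$ has polynomial size, as $\AG$ is fixed. We show that it is satisfiable exactly when $\phi$ is.

Given a Kripke structure for it, use votes as actions. At every reachable state, let the outcome of $x$ be some successor satisfying $\hat x$. By induction, wherever $e_i^\sharp$ holds in the structure, $e_i$ holds in this model. The witnessing agents vote $i$ once and $0$ ever after.

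Given a model of $\phi$, take the tree of finite sequences of vote profiles. Attach to each node a state, starting with one that satisfies $\phi$, and a strategy in progress for each agent, initially arbitrary. Suppose that at a node with state $s$ an agent votes $i>0$, the formula $e_i$ holds at $s$, and she belongs to one of its coalitions. Then she starts her part of a fixed pair of strategies witnessing $e_i$ at $s$. Otherwise she continues her current strategy. The resulting actions determine the state of the child. Label each node by the atoms of its state and by its last votes.

For $C=A$ and $C=A\cup B$, if $e_i$ holds at the state of a node, then the paths from that node satisfying $\nm{follow}(C,i)$ project to plays of the witnessing strategy of $C$. By induction, $e_i^\sharp$ holds at the node. So the root satisfies the translated formula.
\end{proof}

\subsection{Implications between ability formulas}

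Assume that there are at least two agents. Fix an agent $a$, and let $\bar a=\AG\setminus\{a\}$. The formulas
\[
\neg O^c_{\{a\},\bar a}(\gamma;\neg\delta),\qquad O^\beta_{\{a\},\emptyset}(\gamma;\delta),\qquad O^\alpha_{\{a\},\emptyset}(\gamma;\delta)
\]
all say that every strategy of $a$ that guarantees $\gamma$ also guarantees $\delta$. One such statement is all that the next proof adds to $\ATL^*$. Nested counters are used as in \cite{VS85}.

\begin{theorem}[Lower bound]\label{thm:lower}
With at least two agents, it is 3EXPTIME-hard to decide whether $\phi_1\to\phi_2$ is valid, for ability formulas $\phi_1$ and $\phi_2$.
\end{theorem}

\begin{proof}
The class 3EXPTIME equals alternating doubly exponential space \cite{CKS81}. Fix an alternating machine all of whose computations halt, and an input. Let $L=2^N$ be the space bound, where $N=2^\ell$ and $\ell\ge1$ is polynomial in the input length.

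A configuration is a word of length $L$ over a fixed alphabet $\Sigma$. It begins and ends with a marker $\#$ that the head never visits, and one of its letters records the control state. It has a $0$-successor and a $1$-successor, and a halting configuration is its own successor. There are functions $f_0,f_1\colon\Sigma^3\to\Sigma$ that compute each letter of a successor from the old letter and its two neighbours, with $f_i(\cdot,\#,\cdot)=\#$.

We construct in polynomial time ability formulas $\phi_1,\phi_2$ such that the input is accepted if and only if $\phi_1\wedge\neg\phi_2$ is satisfiable. This suffices, since 3EXPTIME is closed under complement.

\emph{The encoding.} An atom $m$ marks the \emph{main} states. Atoms $p_1,\dots,p_\ell$ give each state an \emph{index} below $N$. A cell is written as a \emph{block} of $N$ main states with indices $0,\dots,N-1$. Along a block, an atom $x$ spells the \emph{address} of the cell, a number below $L$, starting with the least significant bit. An atom $y$ is the carry for incrementing the address. Further atoms give each state a \emph{window} in $\Sigma^3$, whose middle letter is its \emph{symbol}. An atom $d$ records which successor was taken to reach the current configuration, and an atom $u$ marks universal configurations. Put
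\[
\nm{start}=\textstyle\bigwedge_j\neg p_j,\qquad\nm{end}=\bigwedge_jp_j,\qquad\nm{wrap}=\nm{end}\wedge x\wedge y,\qquad\nm{fin}=m\wedge\X\neg m,
\]
and
\begin{align*}
\nm{last}(\psi)&=m\U(\nm{fin}\wedge\psi),\\
\nm{none}(\psi)&=(m\wedge\neg\psi)\U\nm{fin},\\
\nm{once}(\psi)&=(m\wedge\neg\psi)\U(m\wedge\psi\wedge\X\,\nm{none}(\psi)).
\end{align*}
Each of these three goals says that the path begins with a finite nonempty stretch of main states and then leaves it. The first adds that $\psi$ holds at the last state of the stretch. The other two add that, strictly before this state, $\psi$ holds never or exactly once.

\emph{The formula $\phi_1$.} It is the conjunction of the following.
\begin{enumerate}[label=(\arabic*)]
\item $m\wedge\nm{start}\wedge\PA(\G m\to\nm{init})$. Here $\nm{init}$ says that the first address is $0$ and the first $L$ symbols spell the initial configuration. Let that configuration consist of $c_0\dots c_r$, then blanks $\sqcup$, then $\#$. With $\nm{nx}(\gamma)=\neg\nm{end}\U(\nm{end}\wedge\X\gamma)$, we take
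\begin{gather*}
\nm{init}=(\neg x\U(\neg x\wedge\nm{end}))\wedge c_0\wedge\nm{nx}(c_1\wedge\nm{nx}(\cdots c_r\wedge\nm{nx}(\nm{rest})\cdots)),\\
\nm{rest}=(\sqcup\wedge\neg\nm{wrap})\U(\#\wedge(\neg\nm{end}\U\nm{wrap})),
\end{gather*}
where a letter stands for the statement that it is the current symbol.
\item $\PA\G$ applied to the following conditions on main states and on pairs of consecutive main states. The index increases by one modulo $N$. The atom $y$ holds at $\nm{start}$, and within a block its next value is that of $x\wedge y$. The window is constant within a block and shifts by one letter between blocks. The atoms $d$ and $u$ change only after $\nm{wrap}$. A symbol with a universal control state implies $u$. No symbol has a rejecting control state.
\item $\PA\G(m\to\can a\X m\wedge\can a\X\neg m)$ and $\PA\G(m\wedge\nm{wrap}\wedge u\to\can a\X(m\wedge d)\wedge\can a\X(m\wedge\neg d))$.
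\item $\PA\G\big(\nm{once}(\nm{end})\wedge\bigwedge_j(p_j\leftrightarrow\nm{last}(p_j))\to((x\oplus y)\leftrightarrow\nm{last}(x))\big)$, where $\oplus$ is exclusive disjunction.
\end{enumerate}

\emph{The formula $\phi_2$.} The goal $\nm{hit}=\bigwedge_j(p_j\leftrightarrow(m\U(\neg m\wedge p_j)))$ compares the current index with that of the first non-main state. Put
\begin{align*}
\gamma={}&\nm{last}(\nm{end})\wedge\nm{once}(\nm{wrap})\wedge{}\\
&\big((\neg\nm{hit}\U(\nm{hit}\wedge x))\leftrightarrow(m\U(\nm{hit}\wedge x\wedge\nm{none}(\nm{end})))\big),\\
\delta={}&\bigwedge_{w\in\Sigma^3}\ \bigwedge_{i\in\{0,1\}}\big((\text{window}=w)\wedge\nm{last}(d=i)\to\nm{last}(\text{symbol}=f_i(w))\big),\\
\phi_2={}&\PE\F\big(m\wedge\nm{start}\wedge O^c_{\{a\},\bar a}(\gamma;\neg\delta)\big).
\end{align*}
Call a sequence of blocks \emph{correct} if its indices and carries are as in (2) and block $j$ has address $j\bmod L$. Consider a path that runs through a correct sequence from the start of block $j$ to the end of block $j'$, and then enters a non-main state with index $i$. From the definitions:
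\begin{quote}
$(*)$\quad The path satisfies $\gamma$ if and only if exactly one of the blocks $j,\dots,j'-1$ has address $L-1$, and the addresses of blocks $j$ and $j'$ have the same $i$th bit.
\end{quote}

\emph{From acceptance to a model.} Take an accepting computation tree, with halting configurations repeated forever. Write each configuration as $L$ blocks, with the intended values of all atoms. This gives a tree of main states. Add a non-main sink with index $i$ for each $i<N$. At a main state, $a$ either chooses a child or exits. If she exits, a fixed second agent chooses the sink. The root satisfies $\phi_1$.

Consider a strategy of $a$ that guarantees $\gamma$ from the start of block $j$ on some branch. It determines a single stretch of main states, which must stop at the end of some block $j'$. Every sink is then a possible outcome. By $(*)$, the two addresses agree in all bits, and so $j'=j+L$. Hence all plays of the strategy satisfy $\delta$. Thus $\phi_2$ is false at the root.

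\emph{From a model to acceptance.} Let $s_0$ satisfy $\phi_1\wedge\neg\phi_2$. Call an action of $a$ at a main state \emph{steady} if all its outcomes are main, and an \emph{exit} if none is. By (3), both kinds exist at every reachable main state. Call a history or path from $s_0$ \emph{steady} if each step is an outcome of a steady action. Every steady history extends to a steady path.

The blocks of every steady path are correct. Indices and carries are right by (2), and the first address is $0$ by (1). For any time $t$, follow the path up to time $t+N$ and then exit. Condition (4), applied at time $t$, shows that $x$ at time $t+N$ equals $x\oplus y$ at time $t$. So addresses increase by one modulo $L$.

Fix a steady path and a block $j$ on it. From the start of this block, let $a$ take steady actions until the end of block $j+L$, and then exit. As long as the play follows the fixed path, she uses the actions that produced that path. Up to the exit, every play of this strategy continues a steady history, so its blocks are correct. By $(*)$, the strategy guarantees $\gamma$. Since $\phi_2$ is false at $s_0$, it also guarantees $\delta$. One of its plays follows the fixed path until the exit. So the symbol of block $j+L$ is $f_i(w)$, where $w$ is the window of block $j$ and $i$ is the value of $d$ in block $j+L$.

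With (1) and (2), it follows that every steady path spells a computation from the initial configuration, without rejecting configurations. Consider a steady history ending at $\nm{wrap}$. It extends steadily through some successor of the configuration just spelled. If that configuration is universal, (3) gives steady extensions through both successors. By induction on the longest remaining time to halt, the machine accepts from every configuration spelled in this way. In particular, it accepts the input.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\paragraph{Remarks}
The formula $\can A\gamma$ is equivalent to $O^\beta_{\emptyset,A}(\top;\gamma)$ and to $O^\alpha_{\emptyset,A}(\top;\gamma)$. So, with at least two agents, each of the three operators alone gives a 3EXPTIME-complete logic.

\section{Concluding remarks}\label{sec:concl}

We have axiomatized conditional strategic reasoning with arbitrary LTL goals, proved the finite model property, and determined the complexity for each fixed number of agents from two on. The ability and liability fragments each reduce to $\CTL^*$ in polynomial time, but entailment between ability formulas is exponentially harder.

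The axiomatic system is not a finite list of substitution schemes. It delegates linear-time reasoning and one-step reasoning to decidable side conditions, and we have not shown that these can be removed. The proofs use perfect recall and perfect information when strategies are pasted together in Theorem~\ref{thm:witness}, so they do not cover positional strategies or imperfect information.

\end{document}
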